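# Limits of iterative regularization for convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether early stopping of the Chambolle–Pock algorithm can replace Tikhonov regularization when the bias is convex. The answer is negative already for the $\ell_1$ norm, even if an oracle chooses the step-sizes and the stopping time. For worst case noise of level $\delta$, we give $3\times4$ designs on which the Lasso has error $O(\delta)$, while all iterates and all their averages stay at constant distance from the solution. In infinite dimension, the Lasso can converge at an almost linear rate while early stopping converges arbitrarily slowly. For Gaussian noise, we give a design on which the mean squared prediction error is $O(1/n)$ for the Lasso and at least of order $1/\sqrt n$ for early stopping. For the averaged iterates, we determine the worst possible loss in prediction up to absolute constants.

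## 1 Introduction

A regularization path is expensive, because each value of the penalty requires solving an optimization problem. Iterative regularization replaces it by a single run of an algorithm, with the iteration counter as the parameter. This is a safe substitution if some iterate is about as accurate as the best penalized solution.

Molinari, Massias, Rosasco and Villa (2020) proposed such a procedure for biases that are only convex. They run the algorithm of Chambolle and Pock (2011), or CP, on the interpolation problem and stop it early. They prove stability bounds under worst case noise, including a bound in norm for sparse recovery, and observe an accuracy close to that of the Lasso. They leave lower bounds and stochastic noise as open directions.

In this work we study how far their guarantees can be pushed towards those of the Tikhonov approach on the same problem. We prove two lower bounds. The first shows that the loss in recovering the solution is unbounded, already with three equations and four unknowns. The second shows that the loss in prediction can be polynomial: if the best Tikhonov estimator has mean squared error $\rho$, early stopping may only achieve $\sqrt\rho$. For the $\ell_1$ norm with $p$ features, the loss can be a factor $\log p$. A short complementary estimate shows that both prediction bounds are optimal for the averaged iterates.

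The lower bounds hold at every iteration, so more computation does not help. Their common cause is that the dual variable remembers past residuals. A feature used early and then discarded changes which features are selected later, whereas a penalized solution has no such memory.

**Notation.** The $j$-th coordinate of $w$ is $w(j)$, and $a_+=\max(a,0)$. Unlabelled norms are Euclidean or operator norms. Soft-thresholding at level $\tau$ is $\operatorname{ST}(\cdot,\tau)$, and $\Delta w_k=w_k-w_{k-1}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2 Comparing implicit and explicit regularization

Let $X\neq0$ be an $n\times p$ matrix, $y$ the exact data, and $\tilde y=y+\xi$ the observed data. Let $J$ be proper, convex and lower semicontinuous. The target is a solution $w^\star$ of

$$\min_w J(w)\quad\text{s.t.}\quad Xw=y. \tag{1}$$

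Tikhonov regularization estimates it by

$$\hat w_\lambda\in\operatorname*{argmin}_w\ \lambda J(w)+\tfrac12\|Xw-\tilde y\|^2. \tag{2}$$

We assume that (2) has a solution for all data and all $\lambda>0$, and we write $w_\lambda$ for a solution with data $y$. For $J=\|\cdot\|_1$, problem (1) is Basis Pursuit and (2) is the Lasso.

Two methods can be compared through their worst case rates over a class, or on each problem separately. The second comparison is stronger, and it is the one relevant to a user who must choose between them. For the Euclidean bias it favours early stopping. Under suitable assumptions on the model, gradient descent is within a constant factor of ridge regression on every problem (Ali et al., 2019; Wu et al., 2025). We examine the same comparison for convex biases.

## 3 Problem setting and algorithm

Starting from $w_0=0$ and $\theta_0=\theta_{-1}=0$, the iterations of Molinari et al. (2020) are

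$$\begin{cases}w_{k+1}=\operatorname{prox}_{\tau J}\big(w_k-\tau X^\top(2\theta_k-\theta_{k-1})\big),\\ \theta_{k+1}=\theta_k+\sigma(Xw_{k+1}-\tilde y).\end{cases} \tag{3}$$

We call step-sizes $\tau,\sigma>0$ *admissible* if $\sigma\tau\|X\|^2\le1$. Their ratio is unrestricted. The theory in that paper concerns the averages $\bar w_k=\frac1k\sum_{t=1}^kw_t$, and its experiments use $w_k$. We treat both.

Let $\mathcal P(X,\tilde y)$ be the convex hull of all the iterates $w_k$, over all $k$ and all admissible step-sizes. It contains the output of every rule for tuning, stopping and averaging, including rules that know $w^\star$.

## 4 Theoretical analysis

We first consider the error $\|w-w^\star\|$ under worst case noise, and then the prediction error $\|Xw-y\|^2$ under Gaussian noise. Complete proofs are in Appendix C.

### 4.1 Worst case noise: sparse recovery

For $\varepsilon\in(0,1)$, let

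$$X_\varepsilon=\begin{pmatrix}1&0&1-\varepsilon&-1/2\\0&1&0&5/4\\0&0&40\varepsilon&-1\end{pmatrix},\qquad w^\star=(1,10,0,0),\qquad y=(1,10,0).$$

The vector $-\theta^\star=(1,1,0)$ has correlations $(1,1,1-\varepsilon,3/4)$ with the columns. Hence it is a dual certificate, and $w^\star$ is the unique Basis Pursuit solution.

**Proposition 1 (Unbounded loss in recovery).** *There is an absolute constant $C_0$ such that the following holds for $J=\|\cdot\|_1$, $X=X_\varepsilon$, $0<\delta\le1/100$ and $\|\xi\|\le\delta$.*

1. *For $\lambda=50\delta$, the Lasso solution is unique, has the signs of $w^\star$, and satisfies $\|\hat w_\lambda-w^\star\|\le72\delta$.*
2. *If $\xi(3)\ge C_0\varepsilon$, then $\|w-w^\star\|\ge1/3$ for every $w\in\mathcal P(X,\tilde y)$.*

When $\varepsilon\ll\delta$, the second statement covers almost half of the noise ball. In infinite dimension, one problem exhibits the loss at all small noise levels.

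**Corollary 1 (Arbitrarily slow convergence).** *Let $\psi(\delta)\to0$ as $\delta\to0$. There are a bounded surjective operator $X$ on $\ell^2$ and data $y$, with a unique Basis Pursuit solution $w^\star$, such that for all small $\delta$*

$$\sup_{\|\xi\|\le\delta}\|\hat w_{50\delta}-w^\star\|\le C\delta\sqrt{\log(1/\delta)},\qquad \sup_{\|\xi\|\le\delta}\operatorname{dist}\big(w^\star,\mathcal P(X,\tilde y)\big)\ge\psi(\delta).$$

**Remark 1.** The designs $X_\varepsilon$ satisfy the assumptions of the sparse recovery result of Molinari et al. (2020, Section 4.4). The active columns are orthonormal, and $\|X_\varepsilon\|$, $\|w^\star\|$, $\|\theta^\star\|$ are bounded. Only the margin $\varepsilon$ of the certificate degenerates. Taking $\delta=C_0\varepsilon$ shows that any bound $K\delta^\alpha$ for early stopping must have $K\ge(C_0\varepsilon)^{-\alpha}/3$. On this family, the dependence on the margin is therefore unavoidable for early stopping and absent for the Lasso. The problem in Corollary 1 has no certificate in $\ell^2$, so it does not contradict their bound.

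**Proof sketch.** The first and third columns are almost equal, and the third coordinate of $-\theta$ decides which is preferred. For the Lasso this coordinate is small, so the first column wins. In (3) with $\tau/\sigma$ large, the fourth column is used first. This raises the coordinate permanently, so the third column wins. For bounded $\tau/\sigma$, we control instead the total motion of the iterates along $\ker X$.

### 4.2 Random noise: prediction

Confusing two almost equal columns hardly affects $Xw$, so one may hope that early stopping remains competitive for prediction. From now on $\xi\sim\mathcal N(0,I_n)$. Other variances follow by rescaling.

**Proposition 2 (Polynomial loss in prediction).** *Let $J=\|\cdot\|_1$. For every large $n$ there are two problems with $n$ rows, each with a unique and 1-sparse Basis Pursuit solution, with parameters*

$$\text{(S)}\quad p\le n^{50},\ \ \omega\asymp\log n,\qquad\qquad \text{(C)}\quad p\le2^{50n},\ \ \omega\asymp\sqrt n,$$

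*for which the following holds.*

1. *The Lasso with $\lambda=1$ satisfies $\mathbb E\|X\hat w_\lambda-y\|^2\le23$.*
2. *With probability tending to one, $\|X\bar w_k-y\|^2\ge c\,\omega$ simultaneously for all $k$ and all admissible step-sizes.*
3. *On the same event, $\|Xw_k-y\|^2\ge c\,\omega$ for all $k$ and all step-sizes with $1/n\le\sigma\tau\|X\|^2\le1$.*

After division by $n$, problem (C) separates the rates $1/n$ and $1/\sqrt n$.

**Proof sketch.** The design has a cluster $G$ of accurate features, a cluster $B$ of biased ones, and a single biased feature $A$ that is slightly cheaper in $\ell_1$ norm. The best member of a cluster gains a correlation of order $\omega$ with the noise. This outweighs the advantage of $A$, and the Lasso essentially uses $G$.

Along the iterations, this gain builds up gradually, so $A$ is used first. Its bias accumulates in $\theta_k$ and makes each feature of $B$ more attractive than its twin in $G$. The cluster $G$ is not used until a fourth group $T$ has already fitted too much noise. We repeat the columns of $A$, $B$ and $T$ to make this argument uniform in the step-sizes.

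### 4.3 Sharpness

The next estimate serves to show that Proposition 2 cannot be improved for the averaged iterates.

**Proposition 3 (Comparison).** *For any $J$, any $\xi$, admissible step-sizes and $k\ge1$, set $\lambda=1/(\sigma k)$ and $d=\langle\xi,X(\hat w_\lambda-w_\lambda)\rangle$. Then $d\ge0$ and*

$$\|X\bar w_k-y\|\le4\|X\hat w_\lambda-y\|+10\sqrt d+\frac{\|w_\lambda\|}{k\sqrt{\sigma\tau}}.$$

Define the optimally tuned risks, with $(\tau,\sigma)$ admissible,

$$R_{\rm Tik}=\inf_\lambda\mathbb E\|X\hat w_\lambda-y\|^2,\qquad R_{\rm ES}=\inf_{k,\tau,\sigma}\mathbb E\|X\bar w_k-y\|^2.$$

**Corollary 2 (Worst possible loss).** *For $23\le r\le cn$,*

$$\sup\{R_{\rm ES}:\ J\text{ convex},\ X\text{ has }n\text{ rows},\ R_{\rm Tik}\le r\}\asymp\sqrt{nr}.$$

*For $23\le r\le cp$,*

$$\sup\{R_{\rm ES}:\ J=\|\cdot\|_1,\ X\text{ has }p\text{ columns},\ R_{\rm Tik}\le r\}\asymp r\log(p/r).$$

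**Remark 2.** By the second statement, a loss of order $\sqrt n$ for the $\ell_1$ norm requires $\log p\ge c\sqrt n$. A superpolynomial number of features in problem (C) is thus necessary.

## 5 Conclusion

The guarantees of early stopped CP cannot be improved to match Tikhonov regularization problem by problem. The loss is unbounded for recovery. For prediction with averaged iterates, its worst order is given by Corollary 2.

Our examples have strongly correlated, unnormalized features, and we made no attempt to optimize the constants. They do not contradict the good behaviour observed on typical data. We considered zero initialization and constant scalar step-sizes. It remains open whether preconditioning or restarting the dual variable removes the loss, and whether the restriction $\sigma\tau\|X\|^2\ge1/n$ can be dropped for the last iterate in Proposition 2.

## A Discussion of related works

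- **Primal-dual regularization.** Molinari et al. (2022) and Vega et al. (2022) extend the stability bounds for (3) to preconditioning, inexact proximal steps and reuse of data. Mirciu et al. (2026) study primal-dual schemes for equality and Morozov constraints, and Tan and Bellec (2026) estimate the risk along primal-dual paths. Malitsky (2017) shows that $\bar w_k$ nearly minimizes a penalized objective. We know of no earlier lower bound separating (3) from the Lasso over all step-sizes and stopping times.

- **Risk comparisons.** Ali et al. (2019) and Wu et al. (2025) treat the Euclidean bias. Wegel et al. (2025) compare mirror descent with constrained least squares in the worst case over a convex body. Paik et al. (2025) derive parallel upper bounds for implicit and explicit regularization. Zhang et al. (2017) construct designs on which the Lasso has the slow rate, whereas in Proposition 2 it has the fast one.

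- **Inverse scale space.** The formal limit of (3) as $\tau/\sigma\to\infty$ is the flow of Burger et al. (2006). It guided our constructions but is not used in the proofs. Osher et al. (2016) prove its sign consistency under an irrepresentable condition that is uniform over sign patterns. The design $X_\varepsilon$ satisfies only the condition of Fuchs (2004) for the true signs. The role of the minimal norm certificate for the Lasso at low noise is known (Fuchs, 2004; Duval and Peyré, 2015).

- **Tools.** Lemma 1 is the energy estimate of Chambolle and Pock (2011). The monotonicity in Lemma 2(a) is of the type proved by He and Yuan (2015). We prove both in the form needed.

## B Properties of the Chambolle–Pock iterates

Step-sizes are admissible throughout.

**Lemma 1 (Energy estimate).** *Let $(w_t)$ be any sequence with $w_0=0$. Let $\eta_{-1}=\eta_0$ and $\Delta\eta_t=\sigma(Xw_t-v)$ for $t\ge1$. Put $q_t=-\Delta w_t/\tau-X^\top(2\eta_{t-1}-\eta_{t-2})$. For all $u$ and $j$,*

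$$\sum_{t=1}^j\langle q_t,w_t-u\rangle+\frac{\|\eta_j\|^2}{2\sigma}\le\frac{\|u\|^2}{2\tau}+\frac{\|\eta_0\|^2}{2\sigma}+\sum_{t=1}^j\langle\eta_t,Xu-v\rangle.$$

*Proof.* Write $q_t=-\Delta w_t/\tau-X^\top\eta_t+X^\top(\Delta\eta_t-\Delta\eta_{t-1})$. These three terms contribute to the first sum, respectively,

$$\frac{\|u\|^2-\|w_j-u\|^2-\sum_t\|\Delta w_t\|^2}{2\tau},\qquad \frac{\|\eta_0\|^2-\|\eta_j\|^2-\sum_t\|\Delta\eta_t\|^2}{2\sigma}+\sum_t\langle\eta_t,Xu-v\rangle,$$

$$\langle\Delta\eta_j,X(w_j-u)\rangle-\sum_{t<j}\langle\Delta\eta_t,X\Delta w_{t+1}\rangle.$$

Apply $|\langle a,Xb\rangle|\le\|a\|^2/(2\sigma)+\|b\|^2/(2\tau)$ to each term of the last line, and add. ∎

Now let $J=\|\cdot\|_1$, and define

$$r_k=\tilde y-Xw_k,\qquad \varphi_k=-\theta_k=\sigma\sum_{j=1}^kr_j,\qquad \tilde\varphi_k=2\varphi_k-\varphi_{k-1},\qquad \bar r_k=\frac{\varphi_k}{\sigma k}=\tilde y-X\bar w_k.$$

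Then $w_1=0$ and

$$w_{k+1}=\operatorname{ST}(w_k+\tau X^\top\tilde\varphi_k,\tau),\qquad g_k:=X^\top\tilde\varphi_{k-1}-\Delta w_k/\tau\in\partial J(w_k). \tag{4}$$

Equal columns always have equal coefficients. Let $Q=I/(\sigma\tau)-X^\top X\succeq0$, with associated form $\langle\cdot,\cdot\rangle_Q$. For $k\ge2$ we have $\tilde\varphi_{k-1}=\varphi_k+\sigma X\Delta w_k$, so

$$g_k=X^\top\varphi_k-\sigma Q\Delta w_k. \tag{5}$$

**Lemma 2.** *Let $S_k=\|r_k\|^2+\|\Delta w_k\|_Q^2$. For $k\ge1$ the following holds.*

*(a) $S_k$ is nonincreasing, $S_1=\|\tilde y\|^2$, and $\sum_{j\ge3}\|\Delta w_j-\Delta w_{j-1}\|_Q^2\le\|\tilde y\|^2$.*

*(b) Let a column $x$ occur $m$ times, and put $\gamma=\|\tilde y\|\sqrt{\sigma/(\tau m)}$. Then $|\langle x,\varphi_k\rangle|\le1+\gamma$. If its coefficient in $w_k$ has sign $s=\pm1$, then $s\langle x,\varphi_k\rangle\ge1-\gamma$.*

*(c) With $W=\max_{j\le k}\|w_j\|/\sqrt{\sigma\tau}$,*

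$$\frac1k\sum_{j=1}^kS_j\le\langle\tilde y,\bar r_k\rangle+\frac{2\|\tilde y\|^2}k+\frac{3W\|\tilde y\|}{\sqrt k}.$$

*(d) Let $I$ index $m$ copies of each of $P$ columns, and let $s_I$ be the least nonzero singular value of $X_I$. The restrictions $w_j^I$ to $I$ satisfy*

$$\|w_k^I\|\le(1+\sqrt P)\max_{j\le k}\|X_Iw_j^I\|/s_I.$$

*Proof.* (a) Since $\varphi_2=\sigma(2\tilde y-Xw_2)$, the inequality $\langle g_2,w_2\rangle\ge0$ reads $S_2\le S_1$. For $k\ge3$, monotonicity of $\partial J$ and (5) give

$$0\le\tfrac2\sigma\langle g_k-g_{k-1},\Delta w_k\rangle=S_{k-1}-S_k-\|r_k-r_{k-1}\|^2-\|\Delta w_k-\Delta w_{k-1}\|_Q^2.$$

(b) By (a), $\|\sigma Q\Delta w_k\|\le\|\tilde y\|\sqrt{\sigma/\tau}$. The $m$ entries belonging to $x$ are equal, so each has modulus at most $\gamma$. For $k\ge2$, use (5). For $k=1$, use $\varphi_1=\sigma\tilde y$ and $m\|x\|^2\le1/(\sigma\tau)$.

(c) We have $\|r_j\|^2=\langle\tilde y,r_j\rangle-\langle r_j,Xw_j\rangle$. The last product vanishes for $j=1$ and has modulus at most $2\|\tilde y\|^2$ for $j=2$. For $j\ge3$, the inequality $\langle g_j-g_{j-1},w_j\rangle\ge0$ gives

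$$-\langle r_j,Xw_j\rangle\le W\|\Delta w_j-\Delta w_{j-1}\|_Q.$$

By (a), these terms sum to at most $W\|\tilde y\|\sqrt k$. Finally, summation by parts gives

$$\sum_{j=1}^k\|\Delta w_j\|_Q^2=\langle\Delta w_k,w_k\rangle_Q-\sum_{j=3}^k\langle\Delta w_j-\Delta w_{j-1},w_{j-1}\rangle_Q\le2W\|\tilde y\|\sqrt k.$$

(d) Write $w_k^I=u_k+v_k$ with $v_k\in\ker X_I$ and $u_k\perp\ker X_I$. Then $\|u_k\|\le\|X_Iw_k^I\|/s_I$. The subgradient inequality from (4), restricted to $I$, gives

$$\|u_k\|_1\ge\|w_k^I\|_1+\langle v_k-v_{k-1},v_k\rangle/\tau.$$

If $\|v_k\|\ge\|v_{k-1}\|$, the last term is nonnegative. As the entries of $w_k^I$ are repeated $m$ times, we then have

$$\|v_k\|\le\|w_k^I\|\le\|w_k^I\|_1/\sqrt m\le\|u_k\|_1/\sqrt m\le\sqrt P\,\|u_k\|.$$

By induction, $\|v_k\|\le\sqrt P\max_{j\le k}\|u_j\|$. ∎

## C Proofs

### C.1 Proof of Proposition 1

Let $x_1,\dots,x_4$ be the columns. For the first claim, take $\hat w=(\tilde y(1)-\lambda,\tilde y(2)-\lambda,0,0)$. Its first two entries are positive, and its residual is $\lambda(1,1,\xi(3)/\lambda)$ with $|\xi(3)/\lambda|\le1/50$. The correlations of the residual with $x_3$ and $x_4$ have modulus less than $\lambda$. So $\hat w$ is the unique Lasso solution, and its error is at most $\delta+\sqrt2\lambda\le72\delta$.

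For the second claim we take $C_0$ large, which also makes $\varepsilon\le1/(100C_0)$ small. The vector

$$u=(1-21\varepsilon,\ 50\varepsilon,\ -1,\ -40\varepsilon)$$

satisfies $Xu=0$, $\|u\|\le3/2$ and $\langle u,w^\star\rangle\ge1$. It therefore suffices to prove

$$\langle u,w_k\rangle\le1/2\qquad\text{for all }k\text{ and all admissible step-sizes}. \tag{6}$$

We have $\|\tilde y\|\le11$, and $x_1,x_2,x_4$ form a basis independent of $\varepsilon$. Parts (a) and (d) of Lemma 2 thus give $\|w_k\|\le C_1$ for an absolute constant $C_1$. In particular,

$$w_k(1)\le w_k(3)\quad\Longrightarrow\quad\langle u,w_k\rangle\le70C_1\varepsilon\le1/4. \tag{7}$$

*Case 1: $\tau/\sigma\ge1100^2$.* Since $\sigma\tau\le1$, we have $\sigma\le1/1100$. By Lemma 2, the quantities $\gamma$ (with $m=1$), $\|\Delta\varphi_k\|$ and $\|\tilde\varphi_k-\varphi_k\|$ are at most $0.01$. Also $|\varphi_k(1)|\le1.01$.

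We first show by induction that $\varphi_k(2)\ge0$ and $\varphi_k(3)\ge0$. If this holds at $k-1$, both are at least $-0.01$ at $k$. Lemma 2(b) then gives the following.

- If $w_k(4)<0$, then $\varphi_k(3)\ge0.99-\frac12\varphi_k(1)+\frac54\varphi_k(2)\ge0.4$.
- If $w_k(4)\ge0$, then $r_k(3)=\xi(3)-40\varepsilon w_k(3)+w_k(4)\ge0$, provided $C_0\ge40C_1$. So $\varphi_k(3)\ge\varphi_{k-1}(3)$.
- If $r_k(2)<0$, then $w_k(2)>0$ or $w_k(4)>0$. In the first case $\varphi_k(2)\ge0.99$. In the second, $\frac54\varphi_k(2)\ge0.99+\frac12\varphi_k(1)+\varphi_k(3)>0$.

This completes the induction. Let $k_0\le\infty$ be the first index with $\varphi_k(3)\ge0.04$. By the first two items, $\varphi_k(3)\ge0.04$ for all $k\ge k_0$, and $w_k(4)\ge0$ for $k<k_0$.

Next, $w_k$ is supported on the fourth coordinate for $k\le k_0$. Indeed, suppose this holds up to some $k<k_0$. Then $\varphi_k=t\tilde y-Dx_4$ with $t=\sigma k$ and $0\le D\le\varphi_k(3)<0.04$. Since $\langle x_4,\tilde y\rangle\ge11.9$ and $\|x_4\|^2=45/16$, the bound $\langle x_4,\varphi_k\rangle\le1.01$ forces $t\le0.095$. Hence $\varphi_k(1)\in[0,0.12]$ and $\varphi_k(2)\in[0,0.96]$. It follows that $|\langle x_j,\tilde\varphi_k\rangle|\le1$ for $j\le3$, and by (4) these three coefficients remain zero.

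For $k\ge k_0$,

$$\langle x_3-x_1,\tilde\varphi_k\rangle=\varepsilon\big(40\tilde\varphi_k(3)-\tilde\varphi_k(1)\big)\ge\varepsilon(1.2-1.02)>0.$$

Soft-thresholding is monotone, so $w_k(1)\le w_k(3)$ for all $k$. Now (7) gives (6).

*Case 2: $\tau/\sigma<1100^2$.* Let $w^\circ$ solve $Xw^\circ=\tilde y$ with $w^\circ(1)=0$. Explicitly,

$$w^\circ(3)=\frac{\tilde y(1)-\xi(3)/2}{1-21\varepsilon},\qquad w^\circ(4)=40\varepsilon w^\circ(3)-\xi(3),\qquad w^\circ(2)=\tilde y(2)-\tfrac54w^\circ(4).$$

For $C_0\ge160$, this gives $w^\circ(3)\in[1/2,2]$, $w^\circ(4)\le-\xi(3)/2$, $w^\circ(2)\ge9$ and $\|w^\circ\|\le12$.

Let $\varphi^\circ$ have correlations $1,1,-1$ with $x_2,x_3,x_4$. From $Xu=0$ we get $\langle x_1,\varphi^\circ\rangle=(1-90\varepsilon)/(1-21\varepsilon)\in(0,1)$. Thus $X^\top\varphi^\circ\in\partial J(w^\circ)$ and $\|\varphi^\circ\|\le3$.

Put $e_t=(1-g_t(2))+(1+g_t(4))\ge0$. Then

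$$\langle g_t-X^\top\varphi^\circ,w_t-w^\circ\rangle\ge\|w^\circ\|_1-\langle g_t,w^\circ\rangle\ge\xi(3)\,e_t/2.$$

Apply Lemma 1 with $\eta_t=\theta_t+\varphi^\circ$, $v=\tilde y$ and comparison point $w^\circ$. It yields

$$\tau\sum_{t\ge1}e_t\le\frac{144+9\tau/\sigma}{\xi(3)}\le\frac C{\xi(3)}.$$

If $w_t(1)>w_t(3)$, then $g_t(1)\ge g_t(3)$, and therefore

$$\langle u,g_t\rangle\ge\varepsilon\big(-21+50g_t(2)-40g_t(4)\big)\ge-50\varepsilon e_t.$$

By (4), $\langle u,\Delta w_t\rangle=-\tau\langle u,g_t\rangle$. Sum this identity from the last index $j\le k$ with $w_j(1)\le w_j(3)$, which exists because $w_0=0$. With (7), we obtain $\langle u,w_k\rangle\le1/4+C\varepsilon/\xi(3)$. This is at most $1/2$ for $C_0$ large. ∎

### C.2 Proof of Corollary 1

Choose $\varepsilon_j\le1/(100C_0)$, $j\ge1$, such that $\delta_j=2^{-j}C_0\varepsilon_j$ decreases and $\psi\le2^{-j-1}/3$ on $(0,\delta_j]$. Let $X=\bigoplus_jX_{\varepsilon_j}$, and let the $j$-th block of $w^\star$ be $2^{-j}(1,10,0,0)$. The blocks of $X$ are uniformly bounded and have uniformly bounded right inverses. Problems (1), (2) and the iterations (3) decouple over the blocks.

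Replacing $(\tilde y,\tau,\sigma)$ by $(s\tilde y,s\tau,\sigma/s)$ multiplies $w_k$ by $s$. For $\delta\in[\delta_{j+1},\delta_j]$, put the noise $(0,0,\delta_{j+1})$ in block $j+1$. Proposition 1 gives a distance of at least $2^{-j-1}/3\ge\psi(\delta)$.

For the Lasso, there are $O(\log(1/\delta))$ blocks with $2^j\delta\le1/100$, and each has error at most $72\delta$. On the remaining blocks together, $w^\star$ has $\ell_1$ norm $O(\delta)$. Comparing objective values shows that the $\ell_1$ norm of $\hat w_\lambda$ there exceeds this by at most $\delta^2/(2\lambda)=O(\delta)$. ∎

### C.3 Proof of Proposition 2

All estimates hold for $N=n-3$ larger than an absolute constant, and $o(\cdot)$ refers to $N\to\infty$.

**Construction.** Let $\ell=\sqrt{\log N}$ and $M=N^{3/4}$. Define $V\subset\mathbb R^N$ and $\omega$ by

$$\text{(S)}\quad V=\{0,\ell e_1,\dots,\ell e_N\},\ \ \omega=\ell^2;\qquad\qquad\text{(C)}\quad V=\{0,N^{-1/2}\}^N,\ \ \omega=\sqrt N/4.$$

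In both cases $\ell^2\le\omega\le\sqrt N$, and $\|v\|_1\le\sqrt N$ on $V$. Set $h(\zeta)=\max_{v\in V}\langle v,\zeta\rangle$ and

$$L=2000,\qquad E=\frac{\sqrt\omega}{20L},\qquad x_A=(E,-LE),\qquad x_B=(E,E).$$

Then $\|x_B\|^2\le\|x_A\|^2\le\omega/200$. The columns are the following vectors of $\mathbb R\times\mathbb R^2\times\mathbb R^N$, for $v\in V$ and $i\le N$:

$$G_v=\frac{(M,0,v)}M,\qquad B_v=\frac{(M,x_B,v)}M,\qquad A=\frac{(M,x_A,0)}{M-\omega/2},\qquad T_i=\frac{(0,0,e_i)}{4\ell}.$$

All have norm at most 2. Each $G_v$ occurs once. The other $P=|V|+N+1$ columns are called *heavy*, and each occurs $m=P^{48}$ times. Thus $p\le2P^{49}$, which gives the stated sizes. Let $y=(M,0,0)=MG_0$, and split the noise as $\xi=(\xi_0,\xi_a,\xi_b)$.

For a column of type $G$, $B$ or $A$, call its denominator its *cost*. Its *score* at $\varphi=(z,a,\zeta)$ is the inner product of its numerator with $\varphi$. The three scores are

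$$Mz+\langle v,\zeta\rangle,\qquad Mz+\langle x_B,a\rangle+\langle v,\zeta\rangle,\qquad Mz+\langle x_A,a\rangle.$$

The vector $(1,(-\omega/E,0),-\mathbf 1/N)$ has correlation 1 with $G_0$ and correlation in $(-1,1)$ with every other column. So the Basis Pursuit solution is unique and uses only $G_0$.

**Lemma 3.** *Let $\Pi_s$ be the projection onto $s\operatorname{conv}V$, for $s\ge0$. Then $0\le\Pi_s\xi_b\le(\xi_b)_+$ coordinatewise, and $\mathbb E\sup_{s\le2}\|\Pi_s\xi_b\|^2\le16$. With probability at least $1-N^{-5}$, we have $h(\xi_b-\Pi_s\xi_b)\ge\omega$ for all $s\in[0,2]$.*

*Proof.* In case (C), $\Pi_s$ clips each coordinate to $[0,s/\sqrt N]$. Hence $\|\Pi_s\xi_b\|\le s$ and $h(\xi_b-\Pi_s\xi_b)\ge h(\xi_b)-s$. The function $h$ is 1-Lipschitz and $\mathbb Eh(\xi_b)=\sqrt{N/(2\pi)}$, so Gaussian concentration concludes.

In case (S), let $Y(\kappa)=\sum_i(\xi_b(i)-\kappa)_+$. Then $\Pi_s\xi_b=(\xi_b-\kappa_s)_+$, where $\kappa_s$ is the least $\kappa\ge0$ with $Y(\kappa)\le s\ell$. For $s\le2$ we have $h(\xi_b-\Pi_s\xi_b)=\ell\kappa_s\ge\ell\kappa_2$. The number of coordinates above $\ell+1$ is binomial with mean $N^{1/2-o(1)}$. By Chernoff's bound, $Y(\ell)>2\ell$ with the required probability, and then $\kappa_2>\ell$.

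For the second moment, choose $\kappa\ge\ell$ with $\mathbb EY(\kappa)=4\ell$. A standard normal variable $Z$ satisfies $\mathbb E(Z-t)_+\le\mathbb P(Z>t)/t$ for $t>0$. Integrating over $t\ge\kappa$ gives $\mathbb E(Z-\kappa)_+^2\le(2/\kappa)\mathbb E(Z-\kappa)_+$. Therefore

$$\operatorname{Var}Y(\kappa)\le\mathbb E\|(\xi_b-\kappa)_+\|^2\le8.$$

If $Y(\kappa)>2\ell$, then $\|\Pi_s\xi_b\|\le\|(\xi_b-\kappa)_+\|$ for all $s\le2$. The opposite event has probability at most $2/\ell^2$ by Chebyshev's inequality, and on it $\|\Pi_s\xi_b\|^2\le4\ell^2$. Each event contributes at most 8. ∎

**Step 1: the Lasso.** Let $\Omega_0$ be the intersection of the event in Lemma 3 with $\{\|\xi\|_\infty\le4\ell\}$. Its complement has probability at most $N^{-4}$. On $\Omega_0$, minimize the Lasso objective with $\lambda=1$ over nonnegative vectors supported on the columns $G_v$ and $B_v$. We show that a minimizer $\hat w$ solves the full problem.

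The attainable fits are the vectors $(sM,b,f)$ with $s\ge0$, $b\in s[0,x_B]$ and $f\in s\operatorname{conv}V$. Their penalty is $sM$. At the minimum, $b$ is thus the projection of $\xi_a$ onto $s[0,x_B]$, and $f=\Pi_s\xi_b$. The residual $(z,a,\zeta)$ satisfies $\|a\|\le\|\xi_a\|$ and $\|\zeta\|_\infty\le4\ell$. Consequently

$$|\langle x_A,a\rangle|,\ |\langle x_B,a\rangle|\le0.4\,\omega,\qquad|\langle v,\zeta\rangle|\le4\ell\sqrt N=o(M).$$

The restricted optimality conditions give $Mz+\langle x_B,a\rangle_++h(\zeta)\le M$, with equality if $\hat w\ne0$. The case $\hat w=0$ is excluded, because it gives $z=M+\xi_0>1$. Hence $z\in[0,1]$ and $s=1+(\xi_0-z)/M\le2$. By Lemma 3, $h(\zeta)\ge\omega$.

The score of $A$ is then at most $M-\omega+0.4\omega$, which is below its cost. All scores are at least $-o(M)$, and the correlations with the $T_i$ have modulus at most 1. So $\hat w$ satisfies all the Lasso optimality conditions, and

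$$\|X\hat w-y\|^2=(\xi_0-z)^2+\|b\|^2+\|f\|^2\le2\xi_0^2+2+\|\xi_a\|^2+\sup_{s\le2}\|\Pi_s\xi_b\|^2.$$

The right side has mean at most 22. Off $\Omega_0$, use $\|X\hat w_\lambda-y\|\le\|\tilde y\|+\|\xi\|\le M+2\|\xi\|$. By Cauchy–Schwarz, this event contributes $O(M^2N^{-2})=o(1)$. The first claim follows.

**Step 2: the event and the critical iteration.** From now on, assume

$$\|\xi\|_\infty\le4\ell,\quad\|\xi\|\le2\sqrt N,\quad\|\xi_a\|\le E/2,\quad h(\xi_b)\le4\omega,\quad\sum_i\big(|\xi_b(i)|-\ell/2\big)_+^2\ge N^{4/5}. \tag{8}$$

This event has probability tending to one. For the third condition, note that $E\to\infty$. For the last, the number of coordinates above $\ell/2+1$ is binomial with mean $N^{7/8-o(1)}$. The rest of the proof is deterministic, and $\|\tilde y\|\le2M$.

Fix admissible step-sizes and put

$$K=\big\lceil m^{-1/4}(\sigma\tau)^{-1/2}\big\rceil,\qquad k_*=\max\{K,\lceil9/\sigma\rceil\}.$$

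Let $\gamma$ be the constant of Lemma 2(b) for the heavy columns. Since $\sigma\tau\le\|X\|^{-2}\le1/m$, we have

$$K\ge m^{1/4},\qquad\sigma\tau K^2\le4m^{-1/2},\qquad\gamma\le2Mm^{-1/4}\sigma K. \tag{9}$$

**Step 3: the columns $G_v$ are negligible up to $k_*$.** Let $w_k^G$ be the vector of their coefficients. We claim that

$$\|w_k^G\|_1\le16MP/\sqrt m\le1\qquad(k\le k_*). \tag{10}$$

Suppose first that $\sigma K\ge9$, so that $k_*=K$. We have $\|\tilde\varphi_j\|\le2M\sigma(j+1)$. By (4), every coefficient of $w_k$ with $k\le K$ has modulus at most $4M\sigma\tau K^2$. Then (9) gives (10).

Suppose now that $\sigma K<9$, so that $k_*=\lceil9/\sigma\rceil$. By (9), $\sigma\le9m^{-1/4}$ and $\gamma\le18Mm^{-1/4}$. Lemma 2 has three consequences.

- At $\varphi_k$, the score of $A$ or $B_v$ is at most its cost plus 1. It is at least its cost minus 1 if its coefficient in $w_k$ is positive.
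- Replacing $\varphi_k$ by $\tilde\varphi_k$ or $\varphi_{k+1}$ changes any score by at most 1.
- The last block of $\varphi_k$ has sup norm at most $8\ell$.

We prove the following by induction on $1\le k\le k_*$.

1. In $w_k$, the coefficients of type $G$ vanish, and those of types $A$ and $B$ are nonnegative.
2. If $\sigma(k-1)\le1/10$, those of types $B$ and $T$ vanish too.
3. The first coordinate of $\varphi_k$ is nonnegative.

These statements hold for $k=1$. Assume them up to $k<k_*$, and write $t=\sigma k<9$ and $\varphi_k=(z,a,\zeta)$. Let $\alpha$ be $\sigma/(M-\omega/2)$ times the sum of all coefficients of type $A$ in $w_1,\dots,w_k$. Let $\beta$ be $\sigma/M$ times the corresponding sum for type $B$. Both are nonnegative and nondecreasing in $k$, and

$$z=t(M+\xi_0)-M(\alpha+\beta),\qquad a=t\xi_a-\alpha x_A-\beta x_B.$$

From $z\ge0$ we get $\alpha+\beta\le2t$, and so $\|a\|\le3t\|x_A\|$. Therefore

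$$|\langle x_A,a\rangle|,\ |\langle x_B,a\rangle|\le t\omega/50,\qquad|\langle v,\zeta\rangle|\le8\ell\sqrt N. \tag{11}$$

Every score thus equals $Mz+o(M)$. The bound on the score of $A$ gives $z\le2$, and hence $\alpha+\beta=t+o(1)$.

All scores at $\tilde\varphi_k$ are at least $-o(M)$. By (4), no coefficient of type $G$, $B$ or $A$ is negative in $w_{k+1}$. To show that a zero coefficient of one of these types stays zero, it now suffices to bound its score at $\varphi_k$ by its cost minus 1.

*If $t\le1/10$*, then $\zeta=t\xi_b$ by statement 2. Compare with the score of $A$, using (8) and (11). Every score of type $G$ or $B$ is at most

$$M-\omega/2+1+2t\omega/50+4t\omega\le M-1.$$

Moreover, $|\langle T_i,\tilde\varphi_k\rangle|\le t+o(1)<1$. So the coefficients of types $G$, $B$ and $T$ stay zero.

*If $t>1/10$*, consider the last $j$ with $\sigma j\le1/10$. At that index $\beta=0$, so $\alpha=1/10-o(1)$. By monotonicity, $\alpha\ge1/20$ at index $k$. Since $\beta\le18$,

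$$\langle x_B,a\rangle=t\langle x_B,\xi_a\rangle+(L-1)E^2\alpha-2E^2\beta\ge E^2\Big(-9+\frac{1999}{20}-36\Big)\ge2.$$

The score of $G_v$ equals that of $B_v$ minus $\langle x_B,a\rangle$, so it is at most $M-1$. The coefficients of type $G$ stay zero.

This proves statements 1 and 2 at $k+1$. The first coordinate of $\varphi$ can decrease only if a coefficient of type $A$ or $B$ is positive in $w_{k+1}$. In that case the corresponding score at $\varphi_k$ is at least $M-\omega/2-2$. Then $z\ge1/2$, and statement 3 follows from $\|\Delta\varphi_{k+1}\|=o(1)$. This completes the induction and proves (10).

**Step 4: early iterates are biased.** The unit vector $\nu=(E,(-M,0),0)/\sqrt{M^2+E^2}$ is orthogonal to every heavy column. By (10), for $k\le k_*$,

$$\langle\nu,y-Xw_k\rangle\ge\frac{EM}{\sqrt{M^2+E^2}}-2\ge\frac E2.$$

The same holds for $\bar w_k$ by averaging. Both errors are thus at least $E/2$ for $k\le k_*$.

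**Step 5: late averages fit the noise.** For $k\ge k_*$, Lemma 2(b) and (9) give, for every heavy column $x$,

$$|\langle x,\bar r_k\rangle|\le\frac{1+\gamma}{\sigma k}\le\frac19+2Mm^{-1/4}\le\frac18. \tag{12}$$

Taking $x=T_i$ shows that the last block of $\bar r_k$ has sup norm at most $\ell/2$. Since $X\bar w_k-y=\xi-\bar r_k$, condition (8) gives $\|X\bar w_k-y\|^2\ge N^{4/5}\ge\omega$. Together with Step 4, this proves the second claim.

**Step 6: late iterates fit the noise.** Assume $\sigma\tau\|X\|^2\ge1/n$. We apply Lemma 2(c) at $k_*$, which requires a bound on $W$.

Let $I$ index all the heavy columns. The vector $y'=(M,(E,0),0)$ is a convex combination of the numerators of $A$ and $B_0$. Suppose that $\chi\perp\nu$ has correlation of modulus at most 1 with every heavy column. Its component along $y'$ then has size at most 1. Subtracting the scores of $A$ and $B_0$ bounds its third coordinate by $2M/((L+1)E)\le M$. Its last block has norm at most $4\ell\sqrt N$. Thus $\|\chi\|\le2M$, which shows that $s_I\ge\sqrt m/(2M)$.

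For $k\le k_*$, we have $\|X_Iw_k^I\|\le2\|\tilde y\|+2\le5M$. Lemma 2(d) and (10) give $\|w_k\|\le P^3/\sqrt m$. Moreover, $1/(\sigma\tau)\le n\|X\|^2\le8mP^2$. So $W\le3P^4$, while $\sqrt{k_*}\ge P^6$. The two remainder terms of Lemma 2(c) therefore sum to at most 1.

Write $\bar S=\frac1{k_*}\sum_{j\le k_*}S_j$, $\bar r=\bar r_{k_*}$ and $\xi'=\tilde y-y'$. By (12), $\langle y',\bar r\rangle\le M/8$. Hence

$$2\bar S\le2\langle\xi',\bar r\rangle+2M=\|\xi'\|^2+\|\bar r\|^2-\|\xi'-\bar r\|^2+2M.$$

By convexity, $\|\bar r\|^2\le\bar S$. The last block of $\xi'$ is $\xi_b$, so $\|\xi'-\bar r\|^2\ge N^{4/5}$ as in Step 5. Since $S_k$ is nonincreasing, for all $k\ge k_*$,

$$\|r_k\|^2\le\bar S\le\|\xi'\|^2-N^{4/5}/2.$$

Finally $\|\xi'\|\le3\sqrt N$, and so

$$\|Xw_k-y\|\ge\|\xi'\|-\|r_k\|-E\ge N^{3/10}/12-E\ge E/2.$$

Together with Step 4, this proves the third claim. ∎

### C.4 Proof of Proposition 3

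Put $T=\sigma k$, $u=w_\lambda$, $b=Xu-y$ and $e=X\hat w_\lambda-y$. For any $w$, with $f=Xw-y$, the optimality conditions of (2) give

$$J(w)-J(u)\ge-T\langle b,f-b\rangle,\qquad J(w)-J(\hat w_\lambda)\ge T\langle\xi-e,f-e\rangle.$$

Adding the first at $w=\hat w_\lambda$ to the second at $w=u$ gives $\|e-b\|^2\le d$. Adding the first at $w=\hat w_\lambda$ to the second at a general $w$, and dropping $T(\|e\|^2-\langle e,b\rangle+\|b\|^2)\ge0$, gives

$$J(w)-J(u)-T\langle\xi,f-b\rangle\ge-Td-T\langle e,f\rangle.$$

Also $J(w)-J(u)\ge-T\langle b,f\rangle$. A convex combination of these two bounds yields, for $0\le s\le T$,

$$J(w)-J(u)-s\langle\xi,X(w-u)\rangle\ge-sd-\langle Tb+s(e-b),f\rangle. \tag{13}$$

Apply Lemma 1 with $v=y$, $\eta_{-1}=0$ and $\eta_t=\theta_t+\sigma t\xi$ for $t\ge0$. By (3), $q_t+s_tX^\top\xi\in\partial J(w_t)$, where $s_1=0$ and $s_t=\sigma t$ for $t\ge2$. Thus $\langle q_t,w_t-u\rangle$ is at least the left side of (13) at $(w_t,s_t)$. For $j\le k$ we obtain

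$$\tfrac12\|\eta_j\|^2\le\frac{\sigma\|u\|^2}{2\tau}+T^2d+\sigma\sum_{t\le j}\langle\eta_t,b\rangle+T\langle b,\eta_j\rangle+\Big\langle e-b,\sum_{t\le j}s_t\Delta\eta_t\Big\rangle.$$

Let $H=\max_{j\le k}\|\eta_j\|/T$. As $s_t$ is nondecreasing, summation by parts gives $\|\sum_{t\le j}s_t\Delta\eta_t\|\le2HT^2$. Therefore

$$H^2\le4H(\|b\|+\sqrt d)+2d+\frac{\|u\|^2}{\sigma\tau k^2},$$

and so $H\le4\|b\|+6\sqrt d+\|u\|/(k\sqrt{\sigma\tau})$. To conclude, use $X\bar w_k-y=\eta_k/T$ and $\|b\|\le\|e\|+\sqrt d$. ∎

### C.5 Proof of Corollary 2

*Lower bounds.* Take the block diagonal sum of $s=\lfloor r/23\rfloor$ copies of a problem from Proposition 2. Both methods decouple, so $R_{\rm Tik}\le r$ and $R_{\rm ES}\ge cs\omega$. For the first statement, use (C) with $\lfloor n/s\rfloor$ rows per block, and pad with zero rows. For the second, use (S) with $\lfloor(p/s)^{1/50}\rfloor$ rows per block, and pad with zero columns.

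*Upper bounds.* Choose $\lambda$ such that $e=X\hat w_\lambda-y$ satisfies $R:=\mathbb E\|e\|^2\le2r$. Put $D=\mathbb E\langle\xi,e\rangle=\mathbb Ed$. In Proposition 3, let $k\to\infty$ with $\sigma=1/(\lambda k)$ and $\sigma\tau$ fixed. This gives $R_{\rm ES}\le C(R+D)$. By Cauchy–Schwarz, $D\le\sqrt{nR}$, which proves the first statement.

Now let $J=\|\cdot\|_1$. Let $\mathcal E$ index the columns whose correlation with the Lasso residual has modulus $\lambda$. Tibshirani and Taylor (2012, Theorem 1) prove that $D=\mathbb E\operatorname{rank}(X_{\mathcal E})$ under standard Gaussian noise, for every design and every $\lambda>0$. Choose by a fixed rule a set $\hat S\subset\mathcal E$ indexing a basis of the span of $X_{\mathcal E}$. For any set $S$ of columns, let $\Pi_S$ be the projection onto the span of $y$ and $X_S$. Then $e=\Pi_{\hat S}e$, so

$$D^2\le R\,\mathbb E\|\Pi_{\hat S}\xi\|^2.$$

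We bound the last factor by a standard weighted union bound. Set $\pi_S=2^{-3(|S|+1)/2}\binom p{|S|}^{-1}$. Since $\mathbb E\exp(\|\Pi_S\xi\|^2/4)\le2^{(|S|+1)/2}$, summing over $S$ gives

$$\mathbb E\big[\pi_{\hat S}\exp(\|\Pi_{\hat S}\xi\|^2/4)\big]\le1.$$

Jensen's inequality, the concavity of $s\mapsto s\log(\mathrm ep/s)$ and $\mathbb E|\hat S|=D\le p$ now give

$$\mathbb E\|\Pi_{\hat S}\xi\|^2\le5+9D\log(\mathrm ep/D).$$

Hence either $D\le r$, or $D\le14R\log(\mathrm ep/D)\le28r\log(\mathrm ep/r)$. This proves the second statement. ∎
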